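\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\No}{\mathcal{N}}
\newcommand{\Law}{\mathsf{L}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Succ}{Succ}
\DeclareMathOperator{\Risk}{Risk}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{prop}[lemma]{Proposition}

\title[Binary masks from few noise observations]{Binary time-frequency masks from few noise observations: recovery and finite-precision limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

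\begin{abstract}
We estimate a binary time-frequency mask $\Omega\subset\R^{2d}$, whose measure dominates its perimeter, from $K$ filtered realizations of complex white noise of unknown variance. Romero and Speckbacher showed that a number of realizations of order $\log|\Omega|$ confines the error to a bounded distance from $\partial\Omega$. We extend this guarantee to every $K\geq1$, for every Schwartz window, by taking majority votes on a low level set of the average spectrogram. When $K$ is at most a small multiple of $\log|\Omega|$, the error lies with high probability within distance $\mathcal{O}(r_*)$ of the boundary, where $Kr_*^{2d}\log(1/\tau(r_*))=\log|\Omega|$ and $\tau$ is the energy tail of the window. For each window, this order is optimal among estimators that tolerate data errors of polynomially small size in $|\Omega|$. For such estimators, the Gaussian window and fixed $K$, we also find the exact asymptotics of the optimal distance; for $d=1$ it is $(4\log|\Omega|/(\pi^2K))^{1/4}$.
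\end{abstract}

\maketitle

\section{Introduction}
A time-frequency filter modifies a signal $f:\R^d\to\C$ in three steps. It first computes the \emph{short-time Fourier transform}
\[
V_gf(z)=\langle f,\pi(z)g\rangle,\qquad \pi(z)g(y)=e^{2\pi i\xi\cdot y}g(y-x),\qquad z=(x,\xi)\in\R^{2d},
\]
with respect to a \emph{window} $g$ of unit norm. It then multiplies the result by a \emph{mask} $m$, and finally it synthesizes the output
\begin{equation}\label{eq:Hm}
H_mf=\int_{\R^{2d}}m(z)\,V_gf(z)\,\pi(z)g\ud z .
\end{equation}
If $m$ is the indicator function of a set $\Omega$, the filter is meant to keep the components of $f$ located in $\Omega$ and to discard the others. Such \emph{binary masks} are common in acoustics \cite{WB}, and one may need to find out which mask a given device is using. Ambient noise is a convenient test signal, since it has energy at all times and frequencies. On the other hand, it is random, its level is unknown, and only its filtered version is recorded.

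Romero and Speckbacher \cite{RS} gave a rigorous analysis of this problem. They showed that a level set of the average spectrogram recovers a large mask, up to a bounded distance from its boundary, once the number of recordings is a sufficiently large multiple of $\log|\Omega|$. With fewer recordings their probability bound is void. In this article we describe what can be recovered from any number of recordings, including a single one. We also show that, when recordings are scarce and have finite precision, the resulting trade-off between their number and the resolution cannot be improved.

\section{Results}
\subsection{Mask estimation from any number of observations}\label{sec:upper}

\subsubsection*{Setup} The model window $g\in\mathcal S(\R^d)$ has unit $L^2$ norm, and the mask $\Omega\subset\R^{2d}$ is compact. We write $H_\Omega$ for the filter \eqref{eq:Hm} with $m=\chi_\Omega$. The perimeter $|\partial\Omega|$ is the $(2d-1)$-dimensional Hausdorff measure of $\partial\Omega$, and $E^r=\{z:\dist(z,E)<r\}$.

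\subsubsection*{Data} Let $\No_1,\dots,\No_K$ be independent copies of complex Gaussian white noise with unknown variance $\sigma^2>0$. By \emph{data of precision $\eta\geq0$} we mean random functions $Y_1,\dots,Y_K\in L^2(\R^d)$ such that, almost surely,
\begin{equation}\label{eq:data}
\|Y_k-H_\Omega\No_k\|_2\leq\eta\,\sigma,\qquad k=1,\dots,K.
\end{equation}
The errors may depend on the mask and on the noise, as rounding errors do. The model of \cite{RS} is the case $\eta=0$, which is included in all results of this subsection.

\subsubsection*{Assumptions} We keep the largeness condition of \cite{RS}:
\begin{equation}\label{eq:large}
|\Omega|\geq\max\{2,\;8M_g|\partial\Omega|\},\qquad M_g:=\int_{\R^{2d}}|V_gg(z)|^2|z|\ud z .
\end{equation}

\subsubsection*{Goal} Under \eqref{eq:large}, and for $K\geq4$, \cite[Theorem 2.1]{RS} provides an estimator $\widehat\Omega$ and constants $c,C,r>0$, depending on the windows, such that
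\begin{equation}\label{eq:RS}
\P\big(\Omega\triangle\widehat\Omega\subseteq[\partial\Omega]^r\big)\geq1-C|\Omega^r|e^{-cK}.
\end{equation}
We want to let $r$ vary, so that a larger radius can make up for a small $K$.

\subsubsection*{Estimation limits} The following heuristic explains what to expect. Well inside $\Omega$ the output resembles white noise, whose spectrogram is occasionally small on a whole patch. Such a patch may be mistaken for a hole in the mask. A patch of diameter $r$ has about $r^{2d}$ degrees of freedom in each recording, so the average spectrogram falls below a small level $\delta$ on it with probability about $\delta^{cKr^{2d}}$. In a true hole, the spectrogram is as small as the tail of the window permits. This suggests a very low threshold, combined with decisions made on whole patches.

\subsubsection*{Proposed estimator} Fix a \emph{reconstruction window} $\varphi\in\mathcal S(\R^d)$ of unit norm. From the average spectrogram $\rho$ we form a proxy for the noise variance and a level set:
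\begin{equation}\label{eq:rho}
\rho:=\frac1K\sum_{k=1}^K|V_\varphi Y_k|^2,\qquad
\widehat\sigma^2:=\frac{\|\rho\|_2^2}{\|\rho\|_1},\qquad
S:=\{\rho>\delta\,\widehat\sigma^2\},
\end{equation}
with $\widehat\sigma=0$ if $\rho\equiv0$. Let $\mathcal Q_s$ be the grid of cubes $sj+[0,s)^{2d}$, $j\in\Z^{2d}$. We take a majority vote in each cube:
\begin{equation}\label{eq:est}
\widehat\Omega_{s,\delta}:=\bigcup\big\{Q\in\mathcal Q_s:\ |Q\cap S|\geq\tfrac12|Q|\big\}.
\end{equation}

\subsubsection*{Performance guarantees} The admissible thresholds are governed by the tail
\[
\Theta(r):=\int_{|z|\geq r}|V_\varphi g(z)|^2\ud z,
\]
which decays faster than every power of $r$.

\begin{theorem}[Recovery from any number of observations]\label{th:main}
Let $g,\varphi\in\mathcal S(\R^d)$ have unit norm. There are an absolute constant $\delta_0\in(0,1/2)$, and constants $c,C>0$ depending only on $g$ and $\varphi$, with the following property.

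Let $\Omega$ be compact and satisfy \eqref{eq:large}. Let $K\geq1$, $s\geq1$ and $0<\delta\leq\delta_0$, and suppose that the data have precision $\eta\leq c\delta$. If $r\geq s$ and $\Theta(r)\leq c\delta^5$, then
\[
\P\Big(\Omega\triangle\widehat\Omega_{s,\delta}\subseteq[\partial\Omega]^{r+\sqrt{2d}\,s}\Big)
\geq1-C\,|\Omega|\,\delta^{\,cK\min\{s^{2d},\sqrt{|\Omega|}\}} .
\]
\end{theorem}

We point out some special cases.

\noindent$\bullet$ The choice $s=1$, $\delta=\delta_0$ requires no information on $g$, $\sigma$ or $\Omega$. It gives a guarantee of the form \eqref{eq:RS}, with $|\Omega|$ in place of $|\Omega^r|$.

\noindent$\bullet$ Let $s=r$ be large, with $r^{2d}\leq\sqrt{|\Omega|}$. For any pair of windows we may take $\delta=1/r$, and the failure probability is at most $C|\Omega|e^{-cKr^{2d}\log r}$. If $\Theta(r)\leq e^{-ar^\beta}$ for large $r$, with $a,\beta>0$, we may take $\delta=e^{-ar^\beta/6}$, and it is at most $C|\Omega|e^{-c'Kr^{2d+\beta}}$.

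\noindent$\bullet$ In particular, for Gaussian windows a \emph{single} recording locates $\Omega$ up to distance $\mathcal O\big((\log|\Omega|)^{1/(2d+2)}\big)$ from its boundary, with probability tending to one as $|\Omega|\to\infty$.

The same estimator controls the measure of the error.

\begin{theorem}\label{th:measure}
The constants in Theorem~\ref{th:main} can be chosen so that, for $\Omega,K,s,\delta,\eta$ as in that theorem, there is an event $\mathcal G$ with $\P(\mathcal G^c)\leq3e^{-K\sqrt{|\Omega|}}$ and
\begin{equation}\label{eq:measure}
\E\big\{|\Omega\triangle\widehat\Omega_{s,\delta}|\cdot\chi_{\mathcal G}\big\}\leq C\Big(s+\frac1\delta\Big)|\partial\Omega|+2|\Omega|\,\delta^{\,cKs^{2d}} .
\end{equation}
If $\eta=0$, then \eqref{eq:measure} also holds without the factor $\chi_{\mathcal G}$.
\end{theorem}

Thus, for exact data and $\delta=\delta_0/s$, the expected error is $\mathcal O(s|\partial\Omega|)$ as soon as $cKs^{2d}\log(2s)\geq\log(|\Omega|/|\partial\Omega|)$. The case $s=1$ gives the bound of \cite[Theorem 2.3]{RS}, where $K\geq C\log|\Omega^r|$ is assumed.

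\subsection{Optimality at finite precision}\label{sec:lower}
Let $\mathcal M(V)$ be the class of compact sets that satisfy \eqref{eq:large} and $V/2\leq|\Omega|\leq V$, and let $\mathcal M(V,P)$ be the subclass with $|\partial\Omega|\leq P$. Fix a number $A\geq1$, which may be arbitrarily large, and define
\begin{align*}
\Succ(V,K,r)&:=\sup_{\widehat\Omega}\ \inf_{\Omega\in\mathcal M(V),\,\sigma,\,Y}\P\big(\Omega\triangle\widehat\Omega\subseteq[\partial\Omega]^r\big),\\
\Risk(V,P,K)&:=\inf_{\widehat\Omega}\ \sup_{\Omega\in\mathcal M(V,P),\,\sigma,\,Y}\E\big\{|\Omega\triangle\widehat\Omega|\big\}.
\end{align*}
Here $Y$ ranges over all data of precision $\eta=V^{-A}$, and $\widehat\Omega$ over all measurable estimators, which may depend on $g,V,P,K$ and $r$. The relevant feature of the window is its energy tail
\[
\tau_g(r):=\int_{|y|>r}|g(y)|^2\ud y+\int_{|\xi|>r}|\widehat g(\xi)|^2\ud\xi .
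\]

\begin{theorem}[Optimal rates]\label{th:rates}
For every $g\in\mathcal S(\R^d)$ of unit norm and every $A\geq1$ there is a constant $C>e$ such that the following hold for all $K\geq1$.
\begin{enumerate}
\item[(i)] Suppose that $\ell:=K^{-1}\log V\geq C$, and let $r_*$ be the unique solution of
\begin{equation}\label{eq:rstar}
r_*^{2d}\,\log\frac1{\tau_g(r_*)}=\ell .
\end{equation}
Then $\Succ(V,K,Cr_*)\geq1-C/V$ and $\Succ(V,K,r_*/C)\leq1/4$.
\item[(ii)] Suppose that $P\geq8dV^{1-1/(2d)}$ and $\ell':=K^{-1}\log(V/P)\geq C$. Then
\[
C^{-1}P\Big(\frac{\ell'}{\log\ell'}\Big)^{\frac1{2d}}\leq\Risk(V,P,K)\leq CP\Big(\frac{\ell'}{\log\ell'}\Big)^{\frac1{2d}} .
\]
\end{enumerate}
\end{theorem}

\noindent$\bullet$ For every $g$, both rates are attained by \eqref{eq:est} with the Gaussian reconstruction window. In (ii), estimates of measure larger than $2V$ are replaced by the empty set. The lower bounds hold even when $\sigma$ is known.

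\noindent$\bullet$ If $\log(1/\tau_g(r))\asymp r^\beta$, then $r_*\asymp\ell^{1/(2d+\beta)}$. In all cases $r_*\to\infty$ as $\ell\to\infty$. Hence, at precision $V^{-A}$, the logarithmic number of recordings in \cite{RS} is necessary for a bounded radius.

\noindent$\bullet$ The rate in (ii) is the same for all windows, and is of larger order than $Pr_*$. This is possible because $|[\partial\Omega]^r|$ can be much larger than $r|\partial\Omega|$ when $\Omega$ has many small components.

For the Gaussian window we can identify the constant. It is attained by a different estimator, which uses the knowledge of the window.

\begin{theorem}[Sharp threshold]\label{th:sharp}
Let $g(y)=2^{d/4}e^{-\pi|y|^2}$, fix $K\geq1$ and $A\geq1$, and set
\[
r_V:=\frac1{\sqrt\pi}\Big(\frac{(d+1)\,(d+1)!\,\log V}{K}\Big)^{\frac1{2d+2}} .
\]
Then, for every $\varepsilon\in(0,1)$,
\[
\lim_{V\to\infty}\Succ\big(V,K,(1+\varepsilon)r_V\big)=1,\qquad
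\lim_{V\to\infty}\Succ\big(V,K,(1-\varepsilon)r_V\big)=0 .
\]
\end{theorem}

\subsection{Related literature and technical overview}
The closest earlier work is \cite{RS}. From it we take the model, the average spectrogram, the comparison of its mean with $\chi_\Omega*|V_\varphi g|^2$, and the use of the cubed eigenvalues of $H_\Omega$ to bound the normalization from below. Halvdansson \cite{Hal} extended the averaging method to non-binary masks, with probability bounds that require $K$ to be large. Recovery from eigenfunctions is studied in \cite{AGR,APR}, and spectrogram level sets are used for signal detection in \cite{GLS}. Uniqueness from a single random experiment is proved in \cite{ASS} for other inverse problems, with a known input and a finite-dimensional class of unknowns. We are not aware of earlier lower bounds for the present problem, or of guarantees of the form \eqref{eq:RS} with $K=o(\log|\Omega|)$.

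The estimates in \cite{RS} gain probability from the independence of the recordings. Our upper bounds also use the weak dependence between distant points of one spectrogram. We bound the joint density of the short-time Fourier transform at well-chosen points, as is done for hole probabilities of Gaussian entire functions \cite{Nis}. The exponent $2d+2$ is familiar from that theory \cite{ST,Zre}, and for $d=1$ the constant in Theorem~\ref{th:sharp} is the one in the hole probability of the Ginibre ensemble; see \cite{AR}. Blockwise decisions, and lower bounds obtained by hiding a feature at one of many locations, are standard in image reconstruction and scan statistics \cite{KT,Wal}.

Each of our lower bounds uses a different kind of hole. For Theorem~\ref{th:rates}(i) it is an empty cube. For (ii) the cube contains a lattice of very small components, which add little perimeter but let through a polynomial fraction of the noise. For Theorem~\ref{th:sharp} it is a ball with a thin random boundary layer, which transfers energy into the modes that the hole would otherwise suppress.

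The results have some restrictions. The lower bounds use $\eta>0$, and we do not decide whether they persist for exact data. The optimal choice of $s$ and $\delta$ uses $V$ and the tail of $g$ in (i), and $V/P$ in (ii). The constant $\delta_0$ is far from optimized. Finally, our noise is complex; the pairing of recordings in \cite[Section 2.2]{RS} transfers Theorems~\ref{th:main} and~\ref{th:measure} to real noise when $K\geq2$.

\subsection{Organization}
Section~\ref{sec:pre} collects tools from geometry and probability, and Section~\ref{sec:tf} the required properties of time-frequency filters. The four theorems are proved in Section~\ref{sec:proofs}.

\section{Preliminaries}\label{sec:pre}
\subsection{Notation}
Open balls are denoted by $B_r(z)$, and the Hilbert--Schmidt norm by $\|\cdot\|_{\HS}$. The constants in $\lesssim$ and $\mathcal O(\cdot)$, and the meaning of ``large'', may depend on $d$, $g$ and $\varphi$. They may also depend on $A$ in the proofs of Theorems~\ref{th:rates} and~\ref{th:sharp}, and on $K$ and $\varepsilon$ in that of Theorem~\ref{th:sharp}. All our estimators are invariant under scaling of the data, so \emph{from now on $\sigma=1$}.

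\subsection{Sets with finite perimeter}
For a compact set $\Omega$ and an integrable $\psi\geq0$, \cite[Lemma 3.2]{AGR} gives
\begin{equation}\label{eq:per}
\int_\Omega\int_{\Omega^c}\psi(z-w)\ud w\ud z\leq|\partial\Omega|\int_{\R^{2d}}\psi(z)|z|\ud z .
\end{equation}
We also note that \eqref{eq:large} implies
\begin{equation}\label{eq:100}
|\Omega|\geq100,\qquad|\partial\Omega|\gtrsim1 .
\end{equation}
Indeed, let $n=2d$ and let $v$ be the volume of the unit ball of $\R^n$. Since $|V_gg|^2$ is a probability density bounded by $1$, comparison with a ball of unit volume gives $M_g\geq\frac n{n+1}v^{-1/n}$. The isoperimetric inequality $|\partial\Omega|\geq nv^{1/n}|\Omega|^{1-1/n}$ and \eqref{eq:large} then yield $|\Omega|^{1/n}\geq8n^2/(n+1)>10$, and both claims follow.

\subsection{Complex Gaussian vectors and white noise}
The coefficients of white noise in any orthonormal system are independent $\mathcal{CN}(0,1)$ variables. We use three Gaussian estimates.

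First, if $X\sim\mathcal{CN}(0,\Sigma)$ in $\C^n$ and $\Sigma\geq aI$, then the density of $X$ is at most $(\pi a)^{-n}$. A ball of radius $\sqrt{tn}$ has volume $(\pi tn)^n/n!$, so
\begin{equation}\label{eq:small}
\P(|X|^2\leq tn)\leq(et/a)^n .
\end{equation}

Second, let $U$ be a sum or an integral, with non-negative weights, of variables of the form $\frac1K\sum_k|\langle\No_k,f\rangle|^2$, and let $a=\E U>0$. Jensen's inequality gives $\E e^{KU/(2a)}\leq2^K$. Since $2e^{-x/4}\leq1/x$ for $x\geq16$, Markov's inequality yields
\begin{equation}\label{eq:tail}
\P(U\geq t)\leq\frac at\,e^{-Kt/(4a)},\qquad t\geq16a .
\end{equation}

Third, if $F$ is a $K^{-1/2}$-Lipschitz function of a standard complex Gaussian vector, then \cite[Theorem 5.6]{BLM}
\begin{equation}\label{eq:conc}
\P(F>\E F+t)\leq e^{-Kt^2},\qquad t>0 .
\end{equation}
By truncation, this extends to norms of convergent Gaussian series.

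\subsection{Relative entropy}
Let $0<\mu\leq1/2$, and let $F,F'$ be trace-class operators with $0\leq F,F'\leq(1-\mu)I$. We denote by $\Law_F$ the law of $((I-F)\No_k)_{k\leq K}$, so that $\Law_0$ is the law of the noise. The relative entropy of these Gaussian measures is
\[
\KL(\Law_F\,\|\,\Law_{F'})=K\sum_j(x_j-1-\log x_j),
\]
where the $x_j$ are the squared singular values of $(I-F')^{-1}(I-F)$. Take $F'=0$ and use that $-\log(1-\lambda)\leq2\lambda\log(1/\mu)$ on $[0,1-\mu]$, by convexity. This gives
\begin{equation}\label{eq:KL}
\KL(\Law_F\,\|\,\Law_0)\leq4K\tr(F)\log(1/\mu).
\end{equation}
Since $x-1-\log x\leq(x-1)^2$ for $x\geq1/2$, the same formula and Pinsker's inequality bound the total variation distance:
\begin{equation}\label{eq:TV}
\|\Law_F-\Law_{F'}\|_{\mathrm{TV}}\lesssim\sqrt K\,\mu^{-1}\|F-F'\|_{\HS}.
\end{equation}

Next, let $\omega$ be uniform on $\{1,\dots,n\}^J$, and let $Z$ be an observation whose conditional laws given $\omega$ all have relative entropy at most $\kappa$ with respect to $\Law_0$. The mutual informations satisfy $\sum_iI(\omega_i;Z)\leq I(\omega;Z)\leq\kappa$, because the $\omega_i$ are independent. Fano's inequality \cite[Chapter 2]{CT}, applied to each coordinate, shows that every estimator $\widehat\omega=\widehat\omega(Z)$ satisfies
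\begin{equation}\label{eq:Fano}
\frac1J\sum_{i=1}^J\P(\widehat\omega_i=\omega_i)\leq\frac{\kappa/J+\log2}{\log n}.
\end{equation}

\subsection{Polynomials}
If $\mathcal K\subset\R^n$ is a convex body, $E\subseteq\mathcal K$ has positive measure, and $p$ is a real polynomial of degree at most $\nu$, then the Remez inequality of Brudnyi and Ganzburg \cite{BG} gives
\begin{equation}\label{eq:Remez}
\sup_{\mathcal K}|p|\leq\Big(\frac{4n|\mathcal K|}{|E|}\Big)^{\nu}\sup_E|p| .
\end{equation}
We also use B\'ezout's bound: a system of $\nu$ equations of degree at most two in $\nu$ real unknowns has at most $2^\nu$ solutions with non-zero Jacobian determinant.

\section{Time-frequency filters and the tails of the window}\label{sec:tf}
\subsection{Basic properties}
We refer to \cite{Gro} for background. The map $V_g$ is an isometry on $L^2$, the map $m\mapsto H_m$ is linear and order preserving, and $H_1=I$. Translating $m$ by $z$ conjugates $H_m$ by $\pi(z)$. If $\Omega$ is compact, then $H_\Omega$ maps $\mathcal S'$ to $\mathcal S$, and $V_\varphi(H_\Omega\No)(z)=\langle\No,H_\Omega\pi(z)\varphi\rangle$; see \cite[Section 4]{RS}. Set
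\[
\vartheta(z):=\|H_\Omega\pi(z)\varphi\|_2^2,\qquad b(z):=\langle H_\Omega\pi(z)\varphi,\pi(z)\varphi\rangle=\chi_\Omega*|V_\varphi g|^2(z).
\]
Since $0\leq H_\Omega\leq I$ and $|V_\varphi g|^2$ is a probability density,
\begin{equation}\label{eq:b1}
b^2\leq\vartheta\leq b\leq1,\qquad\int_{\R^{2d}}b=|\Omega| .
\end{equation}
The convolution formula and \eqref{eq:per} give
\begin{equation}\label{eq:b2}
|b(z)-\chi_\Omega(z)|\leq\Theta\big(\dist(z,\partial\Omega)\big),\qquad\|b-\chi_\Omega\|_1\lesssim|\partial\Omega| .
\end{equation}
Inserting \eqref{eq:Hm} twice, we also obtain a covariance bound that is uniform in $\Omega$:
\begin{equation}\label{eq:cov}
\begin{aligned}
|\langle H_\Omega\pi(w)\varphi,H_\Omega\pi(z)\varphi\rangle|&\leq\big(|V_g\varphi|*|V_gg|*|V_\varphi g|\big)(z-w)\\&\lesssim(1+|z-w|)^{-2d-1}.
\end{aligned}
\end{equation}

\subsection{Spectral properties and filtered noise}
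Let $\lambda_n\in(0,1]$ be the non-zero eigenvalues of $H_\Omega$, with orthonormal eigenfunctions $f_n$. Then $\sum_n\lambda_n=|\Omega|$. By \cite[Lemma 4.2]{RS}, almost surely $H_\Omega\No_k=\sum_n\lambda_n\alpha_n^kf_n$ in $L^2$, with independent $\alpha_n^k\sim\mathcal{CN}(0,1)$. Define
\[
W_j:=\frac1{K|\Omega|}\sum_{k=1}^K\sum_n\lambda_n^j\,|\alpha_n^k|^2,\qquad j=2,3,
\]
and note that $W_3\leq W_2$.

\begin{lemma}\label{lem:W}
If \eqref{eq:large} holds and $0<u\leq1/30$, then $\P(W_3\leq u)\leq(30u)^{3K|\Omega|/4}$.
\end{lemma}
\begin{proof}
By \eqref{eq:per} and \eqref{eq:large},
\[
\sum_n\lambda_n(1-\lambda_n)=\int_\Omega\int_{\Omega^c}|V_gg(z-w)|^2\ud w\ud z\leq|\Omega|/8 .
\]
Hence the eigenvalues below $1/2$ have sum at most $|\Omega|/4$, and the number $n_0$ of the remaining ones is at least $3|\Omega|/4$. If $W_3\leq u$, the corresponding $Kn_0$ variables $|\alpha^k_n|^2$ have sum at most $\frac{32}3uKn_0$. Now apply \eqref{eq:small} and $32e/3<30$.
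\end{proof}

\subsection{Tails of the window}
Jaming's form of Nazarov's uncertainty principle \cite{Jam}, applied to two balls of radius $R$, provides a constant $C_d\geq1$ such that every $g$ of unit norm satisfies
\begin{equation}\label{eq:UP}
\tau_g(R)\geq e^{-C_dR^2},\qquad R\geq1 .
\end{equation}
So $\tau_g$ is positive, and it is also continuous and non-increasing, with limit zero. Hence \eqref{eq:rstar} has a unique solution for each $\ell>0$, and $r_*\to\infty$ as $\ell\to\infty$. The next lemma is the reason why our upper and lower bounds match for every window.

\begin{lemma}\label{lem:tails}
For all large $R$ the following hold.
\begin{enumerate}
\item[(a)] $I-H_{B_R(z)}\geq\frac12\tau_g(3R)\,I$ for every $z\in\R^{2d}$.
\item[(b)] If $\varphi(y)=2^{d/4}e^{-\pi|y|^2}$, then $\Theta(3\sqrt{C_d}\,R)\leq2\tau_g(R)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $f,\psi$ be unit vectors. By Plancherel's theorem, the $x$-marginal of $|V_\psi f(x,\xi)|^2$ is the law of $X_f-X_\psi$, where $X_f$ and $X_\psi$ are independent with densities $|f|^2$ and $|\psi|^2$. The same holds for the $\xi$-marginal, with $\widehat f$ and $\widehat\psi$.

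(a) We may take $z=0$. Let $R$ be so large that $\P(|X_g|<R)\geq1/2$. Then
\[
\P(|y-X_g|>R)\geq\P(|X_g|>3R),\qquad y\in\R^d .
\]
For $|y|\leq2R$ this is the triangle inequality. For $|y|>2R$ the left side is at least $1/2$ and the right side at most $1/2$. Consequently, $\int_{|x|>R}|V_gf|^2\geq\int_{|y|>3R}|g|^2$. Averaging this with the analogous frequency estimate gives $\int_{B_R(0)^c}|V_gf|^2\geq\frac12\tau_g(3R)$.

(b) If $|(x,\xi)|\geq3R$, then $|x|>2R$ or $|\xi|>2R$. The description of the marginals therefore gives $\Theta(3R)\leq\tau_g(R)+\tau_\varphi(R)\leq\tau_g(R)+e^{-R^2}$ for large $R$. Replace $R$ by $\sqrt{C_d}\,R$ and use \eqref{eq:UP}.
\end{proof}

\subsection{The Gaussian window}\label{sec:Fock}
Let $g(y)=2^{d/4}e^{-\pi|y|^2}$, and identify $(x,\xi)$ with $z=x-i\xi\in\C^d$. The Bargmann transform \cite[Section 3.4]{Gro} identifies $L^2(\R^d)$ with the Fock space of entire functions. It maps the Hermite functions $h_\alpha$ to the normalized monomials, and
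\[
\langle H_mF,F'\rangle=\int_{\C^d}m(z)F(z)\overline{F'(z)}e^{-\pi|z|^2}\ud z .
\]
We use the polar coordinates $t=\pi|z|^2$ and $\zeta=z/|z|$, and write $\mathrm d\zeta$ for the uniform probability measure on the unit sphere $\mathbb S$. Then $\mathrm dz=t^{d-1}\ud t\ud\zeta/(d-1)!$ and
\begin{equation}\label{eq:Poisson}
\sum_{|\alpha|=n}|V_gh_\alpha(z)|^2=e^{-t}\,t^n/n! .
\end{equation}

Let $\mathcal P_n$ be the space of homogeneous polynomials of degree $n$, which has dimension $d_n=\binom{n+d-1}{d-1}$. For $F\in\mathcal P_n$ define $\widetilde F$ on $\mathbb S$ by
\[
F(z)=\sqrt{\tfrac{(d-1)!}{(n+d-1)!}}\;t^{n/2}\,\widetilde F(\zeta),\qquad\text{and let}\quad q_n(t):=\frac{e^{-t}t^{n+d-1}}{(n+d-1)!}.
\]
For $F\in\mathcal P_n$ and $F'\in\mathcal P_{n'}$ we obtain
\begin{equation}\label{eq:polar}
\langle H_mF,F'\rangle=\int_0^\infty\!\!\int_{\mathbb S}m\,\sqrt{q_n(t)q_{n'}(t)}\;\widetilde F(\zeta)\,\overline{\widetilde{F'}(\zeta)}\ud\zeta\ud t .
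\end{equation}
In particular, $F\mapsto\widetilde F$ is an isometry of $\mathcal P_n$ into $L^2(\mathbb S)$. By unitary invariance, $\sum_j|\widetilde F_j|^2\equiv d_n$ for every orthonormal basis $(F_j)$ of $\mathcal P_n$, and so $\|\widetilde F\|_\infty\leq\sqrt{d_n}\|F\|$.

Formula \eqref{eq:polar} also shows that a radial mask acts on each $\mathcal P_n$ as a scalar, as observed in \cite{Dau}. For the complement of the ball $\{t<T\}$ this scalar is
\[
\mu_n(T):=\int_T^\infty q_n(t)\ud t=\sum_{j<n+d}e^{-T}\frac{T^j}{j!}\geq e^{-T}.
\]
Put $N=\lfloor T\rfloor$. The numbers $\mu_n(T)$ increase with $n$, so the central limit theorem gives, for large $T$,
\begin{equation}\label{eq:mu}
\mu_n(T)\leq\tfrac23\quad(n\leq N),\qquad\mu_n(T+1)\geq\tfrac13\quad(n>N).
\end{equation}
For $n\leq N$ we have $q_n(T)\leq\mu_n(T)\lesssim Tq_n(T)$. Stirling's formula gives $-\log q_n(T)=T(1-x+x\log x)+\mathcal O(\log T)$, uniformly in $x=n/T\in[0,1]$. Since $\int_0^1x^{d-1}(1-x+x\log x)\ud x=1/(d(d+1)^2)$, passing to a Riemann sum yields, as $T\to\infty$,
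\begin{equation}\label{eq:energy}
\sum_{n\leq N}d_n\log\frac1{\mu_n(T)}\sim\sum_{n\leq N}d_n\log\frac1{q_n(T)}\sim\mathcal E(T):=\frac{T^{d+1}}{(d+1)\,(d+1)!}.
\end{equation}

\section{Proof of the main results}\label{sec:proofs}
\subsection{Proof strategy}
The argument has three parts.

\noindent$\bullet$ We control $\widehat\sigma$, which places $S$ between two level sets with deterministic thresholds (Lemma~\ref{lem:sigma}). We then show that, inside the mask, the spectrogram is very unlikely to be small on a quarter of a cube (Proposition~\ref{prop:sub}). Theorems~\ref{th:main} and~\ref{th:measure} follow.

\noindent$\bullet$ For the lower bounds we cut holes $D$ out of a large cube. At finite precision, the data can be taken to be a fixed function of $((I-H_D)\No_k)_k$ (Lemma~\ref{lem:reduce}). Fano's inequality then gives Theorem~\ref{th:rates}.

\noindent$\bullet$ For Theorem~\ref{th:sharp} we randomize the boundary of the hole, and bound the density of the resulting mixture by computing a Jacobian (Proposition~\ref{prop:layer}).

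Whenever we analyze an estimator, $\Omega$ is compact and satisfies \eqref{eq:large}. We write $\rho_0=\frac1K\sum_k|V_\varphi H_\Omega\No_k|^2$ for the average spectrogram of the exact data. Then $\E\rho_0=\vartheta$ and $\E\rho_0^2\leq2\vartheta^2$. Since $\|V_\varphi f\|_\infty\leq\|V_\varphi f\|_2=\|f\|_2$, condition \eqref{eq:data} implies
\begin{equation}\label{eq:pert}
\|\sqrt\rho-\sqrt{\rho_0}\|_p\leq\eta,\qquad2\leq p\leq\infty .
\end{equation}
We fix the constants
\[
\gamma:=\|V_g\varphi\|_1^{-1}\leq1,\qquad u_0:=30^{-3},\qquad\delta_0:=u_0^8 .
\]

\subsection{Estimation of the noise level}
\begin{lemma}\label{lem:sigma}
Let $0<u\leq u_0$ and $\eta\leq\gamma\sqrt u/2$. Then the event $\mathcal G_u:=\{\gamma^4u^4\leq\widehat\sigma^2\leq u^{-4}\}$ satisfies $\P(\mathcal G_u^c)\leq3u^{K\sqrt{|\Omega|}/2}$.
\end{lemma}
\begin{proof}
Let $F_p=\|\sqrt{\rho_0}\|_p$. We claim that
\begin{equation}\label{eq:F}
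F_2^2=|\Omega|W_2,\qquad F_4^2\geq\gamma^2|\Omega|^{1/2}W_3 .
\end{equation}
The first relation holds because $V_\varphi$ is an isometry. For the second, let $\rho_g=\frac1K\sum_k|V_gH_\Omega\No_k|^2$. The pointwise bound $|V_gf|\leq|V_\varphi f|*|V_g\varphi|$ and the inequalities of Minkowski and Young give $\|\sqrt{\rho_g}\|_4\leq F_4/\gamma$. Since $\int_\Omega|V_gf|^2=\langle H_\Omega f,f\rangle$, we get
\[
|\Omega|W_3=\int_\Omega\rho_g\leq|\Omega|^{1/2}\|\rho_g\|_2\leq|\Omega|^{1/2}F_4^2/\gamma^2 .
\]

Both $F_2$ and $F_4$ are $K^{-1/2}$-Lipschitz functions of $(\alpha_n^k)$. By \eqref{eq:b1}, $\E F_2\leq|\Omega|^{1/2}$ and $\E F_4\leq(2|\Omega|)^{1/4}$. Hence \eqref{eq:conc} gives, for $p=2,4$,
\[
\P\big(F_p>|\Omega|^{1/p}u^{-1/2}\big)\leq\exp\big(-K\sqrt{|\Omega|}\,(u^{-1/2}-2^{1/4})^2\big)\leq u^{K\sqrt{|\Omega|}}.
\]
Also, $\P(W_3\leq u)\leq u^{K|\Omega|/2}$, by Lemma~\ref{lem:W} and the choice of $u_0$. Outside these three events, \eqref{eq:F} shows that
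\[
\sqrt u\leq|\Omega|^{-1/2}F_2\leq1/\sqrt u,\qquad\gamma\sqrt u\leq|\Omega|^{-1/4}F_4\leq1/\sqrt u .
\]
By \eqref{eq:pert}, $\|\sqrt\rho\|_p$ then lies between $F_p/2$ and $3F_p/2$. Therefore
\[
\frac{\gamma^4u^3}{36}\leq\widehat\sigma^2=\frac{\|\sqrt\rho\|_4^4}{\|\sqrt\rho\|_2^2}\leq\frac{81}{4u^3},
\]
and $\mathcal G_u$ occurs because $u\leq1/36$.
\end{proof}

Suppose that $\delta\leq\delta_0$, $\eta\leq\gamma^2\delta/2$ and $\delta^{1/8}\leq u\leq u_0$. Then the lemma applies, and on $\mathcal G_u$ we have $4\eta^2\leq\gamma^4u^4\delta\leq\delta\widehat\sigma^2\leq\sqrt\delta$. Together with \eqref{eq:pert}, this gives
\begin{equation}\label{eq:sandwich}
\{\rho_0>4\sqrt\delta\}\subseteq S\subseteq\{\rho_0>\gamma^4u^4\delta/4\}\qquad\text{on }\mathcal G_u .
\end{equation}

\subsection{Sublevel sets of the spectrogram}
Let $G:=\{z\in\Omega:b(z)\geq1/2\}$. By \eqref{eq:b2}, $|\Omega\setminus G|\lesssim|\partial\Omega|$.

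\begin{prop}\label{prop:sub}
There is $c_1=c_1(g,\varphi)>0$ such that, for all $s>0$, $Q\in\mathcal Q_s$ and $0<\delta\leq\delta_0$,
\[
\P\Big(\big|\{z\in Q\cap G:\rho_0(z)\leq4\sqrt\delta\}\big|\geq\tfrac14|Q|\Big)\leq\delta^{\,c_1Ks^{2d}} .
\]
\end{prop}
\begin{proof}
By \eqref{eq:cov}, there is $h_0=h_0(g,\varphi)$ with the following property. On any translate of $h\Z^{2d}$ with $h\geq h_0$, the off-diagonal entries in each row of the covariance matrix of $V_\varphi H_\Omega\No$ have absolute sum at most $1/8$. Put
\[
j=\max\{1,\lfloor s/h_0\rfloor\},\qquad h=s/j,\qquad n=j^{2d}\geq(s/2h_0)^{2d}.
\]
For $y\in[0,h)^{2d}$, the set $\Gamma_y=Q\cap(y+h\Z^{2d})$ has exactly $n$ points, and either $n=1$ or $h\geq h_0$. On $G$ we have $\vartheta\geq1/4$, by \eqref{eq:b1}. By diagonal dominance, the covariance matrix on any subset of $\Gamma_y\cap G$ is at least $I/8$.

Let $E$ be the random set in the statement, and let $p=(32e\sqrt\delta)^K<1$. For $\Gamma\subseteq\Gamma_y$, inequality \eqref{eq:small} in dimension $K\cdot\#\Gamma$ gives $\P(\Gamma\subseteq E)\leq p^{\#\Gamma}$; the probability is zero unless $\Gamma\subseteq G$. Consequently,
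\[
\E\,p^{-\#(E\cap\Gamma_y)}\leq\E\,(1+1/p)^{\#(E\cap\Gamma_y)}=\sum_{\Gamma\subseteq\Gamma_y}p^{-\#\Gamma}\,\P(\Gamma\subseteq E)\leq2^n .
\]
The mean of $\#(E\cap\Gamma_y)$ over $y$ is $n|E|/|Q|$. Jensen's inequality thus yields $\E\,p^{-n|E|/|Q|}\leq2^n$, and
\[
\P\big(|E|\geq\tfrac14|Q|\big)\leq(16p)^{n/4}\leq(512e\sqrt\delta)^{Kn/4}\leq\delta^{Kn/16}. \qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}
Take $c\leq\gamma^2/2$ and $u=\delta^{1/8}$. Then \eqref{eq:sandwich} holds, and $\P(\mathcal G_u^c)\leq3\delta^{K\sqrt{|\Omega|}/16}$. A point outside $[\partial\Omega]^{r+\sqrt{2d}s}$ belongs to a cube $Q\in\mathcal Q_s$ with $\dist(Q,\partial\Omega)\geq r$. Such a cube is contained in $\Omega$ or in $\Omega^c$, and it suffices to show that all of them are classified correctly.

\emph{Cubes in $\Omega$.} There are at most $|\Omega|$ of these, and they lie in $G$ by \eqref{eq:b2}. If $\mathcal G_u$ occurs and such a cube is not selected, then $\rho_0\leq4\sqrt\delta$ on half of it. By Proposition~\ref{prop:sub}, the total probability of this is at most $|\Omega|\delta^{c_1Ks^{2d}}$.

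\emph{Cubes in $\Omega^c$.} Let $U_Q$ be the mean of $\rho_0$ over $Q$, and let $a_Q=\E U_Q$. By \eqref{eq:b1} and \eqref{eq:b2}, $a_Q\leq\Theta(r)$ and $\sum_Qa_Q\leq|\Omega|$. If $\mathcal G_u$ occurs and $Q$ is selected, then $U_Q\geq t:=\gamma^4\delta^{3/2}/8$. Since $\Theta(r)\leq c\delta^5$ and $\Theta(r)\lesssim r^{-4d}\leq s^{-4d}$, taking the geometric mean gives $\Theta(r)\lesssim\sqrt c\,\delta^{5/2}s^{-2d}$. Thus $t/\Theta(r)\gtrsim c^{-1/2}s^{2d}/\delta$, and for sufficiently small $c$,
\[
\frac t{\Theta(r)}\geq16+4\log\frac1t+4s^{2d}\log\frac1\delta .
\]
Now \eqref{eq:tail} gives
\[
\sum_Q\P(U_Q\geq t)\leq\frac{|\Omega|}t\exp\Big(-\frac{Kt}{4\Theta(r)}\Big)\leq|\Omega|\,\delta^{Ks^{2d}} .
\]
Adding the three failure probabilities proves the theorem. \qed

\subsection{Proof of Theorem~\ref{th:measure}}
Let $\widehat\Omega=\widehat\Omega_{s,\delta}$ and $\mathcal G=\mathcal G_{u_0}$. Lemma~\ref{lem:sigma} gives the stated bound for $\P(\mathcal G^c)$. By \eqref{eq:per} with $\psi=s^{-2d}\chi_{[-s,s]^{2d}}$, the numbers $e_Q:=|Q\cap\Omega|\,|Q\setminus\Omega|/|Q|$ satisfy
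\[
\sum_{Q\in\mathcal Q_s}e_Q\lesssim s|\partial\Omega| .
\]

Call $Q$ \emph{full} if $|Q\cap G|\geq\frac34|Q|$. If $Q$ is not full, then $Q\setminus\Omega$ or $Q\cap(\Omega\setminus G)$ has measure at least $|Q|/8$. In both cases $|Q\cap\Omega|\leq8e_Q+8|Q\cap(\Omega\setminus G)|$. So the cubes that are not full contribute $\mathcal O(s|\partial\Omega|)$ to $|\Omega\setminus\widehat\Omega|$. The full cubes have total measure at most $\frac43|\Omega|$, and if one of them is not selected, then $|(Q\cap G)\setminus S|\geq|Q|/4$. By \eqref{eq:sandwich} and Proposition~\ref{prop:sub},
\[
\E\big\{|\Omega\setminus\widehat\Omega|\,\chi_{\mathcal G}\big\}\leq Cs|\partial\Omega|+\tfrac43|\Omega|\,\delta^{c_1Ks^{2d}} .
\]

If $Q$ is selected, then $Q\cap\Omega$ or $Q\cap(S\setminus\Omega)$ has measure at least $|Q|/4$. Hence $|Q\setminus\Omega|\leq4e_Q+4|Q\cap(S\setminus\Omega)|$. On $\mathcal G$, \eqref{eq:sandwich} gives $|S\setminus\Omega|\lesssim\delta^{-1}\int_{\Omega^c}\rho_0$. By \eqref{eq:b1} and \eqref{eq:b2},
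\[
\E\big\{|\widehat\Omega\setminus\Omega|\,\chi_{\mathcal G}\big\}\lesssim s|\partial\Omega|+\delta^{-1}\int_{\Omega^c}b\lesssim(s+\delta^{-1})|\partial\Omega| .
\]
This proves \eqref{eq:measure}.

Finally, let $\eta=0$. By Markov's inequality and \eqref{eq:F},
\[
|\widehat\Omega|\leq2|S|\leq\frac{2\|\rho\|_1^2}{\delta\|\rho\|_2^2}\lesssim\frac{|\Omega|}\delta\Big(\frac{W_2}{W_3}\Big)^2 .
\]
Jensen's inequality gives $\E W_2^8\leq8!$, while $\E W_3^{-8}\lesssim1$ by Lemma~\ref{lem:W} and \eqref{eq:100}. By the Cauchy--Schwarz inequality and \eqref{eq:100},
\[
\E\big\{|\Omega\triangle\widehat\Omega|\,\chi_{\mathcal G^c}\big\}\lesssim\delta^{-1}|\Omega|\,\P(\mathcal G^c)^{1/2}\lesssim\delta^{-1}\lesssim\delta^{-1}|\partial\Omega| .
\]
Hence the factor $\chi_{\mathcal G}$ can be removed. \qed

\subsection{Masks with holes}
Let $V$ be large and $K\leq\log V$, and let $\Omega_0=[-R,R]^{2d}$ have measure $V$. For an open set $D\subseteq\frac12\Omega_0$, the mask $\Omega_0\setminus D$ is compact, and
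\begin{equation}\label{eq:holes}
\tfrac34V\leq|\Omega_0\setminus D|\leq V,\qquad|\partial(\Omega_0\setminus D)|\leq4dV^{1-1/(2d)}+|\partial D| .
\end{equation}
The following lemma is the only step in the lower bounds that uses $\eta>0$.

\begin{lemma}\label{lem:reduce}
Let $Z_k=(I-H_D)\No_k$. There are data of precision $V^{-A}$ for the mask $\Omega_0\setminus D$ that coincide with $(H_{\Omega_0}Z_k)_{k\leq K}$ with probability $1-\mathcal O(1/V)$, uniformly in $D$.
\end{lemma}
\begin{proof}
We have $H_{\Omega_0}Z_k-H_{\Omega_0\setminus D}\No_k=(I-H_{\Omega_0})H_D\No_k$. Since $(I-H_{\Omega_0})^2\leq I-H_{\Omega_0}$ and $V_gg$ decays rapidly,
\begin{align*}
\|(I-H_{\Omega_0})H_D\|_{\HS}&\leq\int_D\|(I-H_{\Omega_0})\pi(z)g\|_2\ud z\\
&\leq V\Big(\int_{|w|\geq R/2}|V_gg(w)|^2\ud w\Big)^{1/2}\lesssim V^{-A-1}.
\end{align*}
By Markov's inequality, all $K$ differences have norm at most $V^{-A}$, except on an event of probability $\mathcal O(K/V^2)$. On that event let $Y_k=H_{\Omega_0\setminus D}\No_k$, and elsewhere let $Y_k=H_{\Omega_0}Z_k$.
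\end{proof}

For $1\leq s\leq\log V$, at least $V/(4s)^{2d}$ cubes of $\mathcal Q_s$ lie in $\frac12\Omega_0$. Given $J\geq1$, let $n=\lfloor V/((4s)^{2d}J)\rfloor$, and choose distinct cubes $Q_{i,j}$ among them, for $i\leq J$ and $j\leq n$. Given open sets $D_{i,j}\subseteq Q_{i,j}$, define
\[
D_\omega:=\bigcup_{i=1}^JD_{i,\omega_i},\qquad\Omega_\omega:=\Omega_0\setminus D_\omega,\qquad\omega\in\{1,\dots,n\}^J .
\]

\begin{lemma}\label{lem:Fano}
Suppose that $I-H_{D_\omega}\geq\mu I$ for all $\omega$, where $0<\mu\leq1/2$, and that
\begin{equation}\label{eq:cond}
4Ks^{2d}\log(1/\mu)+\log2\leq\tfrac1{10}\log n .
\end{equation}
Then for every estimator $\widehat\omega$ there are a vector $\omega$ and data of precision $V^{-A}$ for $\Omega_\omega$ such that, with probability at least $3/4$, $\widehat\omega_i\neq\omega_i$ for more than $J/2$ indices $i$.
\end{lemma}
\begin{proof}
Draw $\omega$ uniformly, and apply $\widehat\omega$ to $(H_{\Omega_0}Z_k)_k$, where $Z_k=(I-H_{D_\omega})\No_k$. We have $\tr H_{D_\omega}\leq Js^{2d}$. By \eqref{eq:KL}, \eqref{eq:Fano} and \eqref{eq:cond}, the expected proportion of correct coordinates is at most $1/10$. So this proportion reaches $1/2$ with probability at most $1/5$, and the same is true for some fixed $\omega$. Passing to the data of Lemma~\ref{lem:reduce} changes the probability by at most $1/20$.
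\end{proof}

\subsection{Proof of Theorem~\ref{th:rates}}
In both parts, taking $C$ large ensures that $V$ is large and that $K\leq\log V$. In (i) it also ensures that $r_*$ is large and $r_*^{2d}\leq\ell$.

\emph{Upper bound in (i).} Let $\varphi$ be the Gaussian, and let $c$ be the constant of Theorem~\ref{th:main}. Choose $s=r=C_1r_*$ and $\delta=\tau_g(r_*)^{1/6}$, where $C_1\geq3\sqrt{C_d}$ and $cC_1^{2d}\geq12$. For large $\ell$ we have $\delta\leq\delta_0$, and Lemma~\ref{lem:tails}(b) gives $\Theta(r)\leq2\delta^6\leq c\delta^5$. Moreover, $\delta\geq V^{-1/6}$ by \eqref{eq:rstar}, so $V^{-A}\leq c\delta$. Finally, $s^{2d}\leq\sqrt{V/2}$ and
\[
\delta^{cKs^{2d}}=V^{-cC_1^{2d}/6}\leq V^{-2}.
\]
Theorem~\ref{th:main} now gives the claim.

\emph{Lower bound in (i).} Take $J=1$ and $s=c_2r_*$, with a small constant $c_2>0$, and let $D_{1,j}$ be the interior of $Q_{1,j}$. By \eqref{eq:holes}, all $\Omega_\omega$ belong to $\mathcal M(V)$. Each hole lies in a ball of radius $r_*/3$, so Lemma~\ref{lem:tails}(a) allows $\mu=\tau_g(r_*)/2$. Then
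\[
4Ks^{2d}\log(1/\mu)\leq8c_2^{2d}\log V,\qquad\log n\geq\tfrac12\log V,
\]
and \eqref{eq:cond} holds if $c_2$ is small. The centers of all the cubes $Q_{1,j}$ are at distance at least $s/2$ from $\partial\Omega_\omega$. Hence, if $\Omega_\omega\triangle\widehat\Omega\subseteq[\partial\Omega_\omega]^{s/2}$, then $Q_{1,\omega}$ is the only one whose center is not in $\widehat\Omega$. This identifies $\omega$, so Lemma~\ref{lem:Fano} gives $\Succ(V,K,s/2)\leq1/4$.

\emph{Upper bound in (ii).} Choose $s=C_2(\ell'/\log\ell')^{1/(2d)}$ and $\delta=\delta_0/s$, with $C_2$ so large that $cs^{2d}\log s\geq\ell'$. Then $V^{-A}\leq c\delta$ and $V\delta^{cKs^{2d}}\leq P$. Replace $\widehat\Omega_{s,\delta}$ by the empty set whenever its measure exceeds $2V$. This never increases the error, and makes it at most $3V$. By Theorem~\ref{th:measure},
\[
\Risk(V,P,K)\lesssim sP+Ve^{-\sqrt{V/2}}\lesssim sP .
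\]

\emph{Lower bound in (ii).} A sufficiently fine lattice generates a Gabor frame with window $g$ \cite[Theorem 6.5.1]{Gro}. Thus there are $h,a_0>0$ such that $\sum_{z\in h\Z^{2d}}|V_gf(z)|^2\geq a_0\|f\|_2^2$ for all $f\in L^2$. Replacing $f$ by a time-frequency shift, we see that the same holds on every translate of the lattice.

Let $s=c_3(\ell'/\log\ell')^{1/(2d)}$. We first choose $c_3>0$ small, and then $C$ so large that $s$ is large. Integrating the frame inequality over translates shows that the closed set
\[
X:=h\Z^{2d}+[0,h/s]^{2d}\qquad\text{satisfies}\qquad H_X\geq\mu I,\quad\mu:=a_0(h/s)^{2d}.
\]
Let $D_{i,j}$ be the interior of $Q_{i,j}$ with $X$ removed. Then $I-H_{D_\omega}\geq H_X\geq\mu I$. Each $Q_{i,j}$ meets $\mathcal O(s^{2d})$ components of $X$, of total measure $\mathcal O(1)$ and total perimeter $\mathcal O(s)$. Hence
\[
|D_{i,j}|\geq s^{2d}/2,\qquad|\partial D_{i,j}|\leq C_3s^{2d-1},
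\]
with $C_3$ depending only on $g$. Take $J=\lfloor P/(2C_3s^{2d-1})\rfloor$, which is positive because $P\geq\sqrt V$. Since $V/P$ is large, \eqref{eq:holes} shows that all $\Omega_\omega$ belong to $\mathcal M(V,P)$. Moreover, $n\gtrsim V/(Ps)$ and $s\leq\log(V/P)$, so
\[
\log n\geq\tfrac12\log(V/P),\qquad\text{while}\quad Ks^{2d}\log(1/\mu)\lesssim c_3^{2d}\log(V/P).
\]
Thus \eqref{eq:cond} holds for small $c_3$.

Given an estimator $\widehat\Omega$, let $\widehat\omega_i$ be an index $j$ that minimizes the measure of $\widehat\Omega\triangle(\Omega_0\setminus D_{i,j})$ within $\bigcup_{j'}Q_{i,j'}$. Two different candidates differ there by a set of measure at least $s^{2d}$. So each $i$ with $\widehat\omega_i\neq\omega_i$ contributes at least $s^{2d}/2$ to $|\Omega_\omega\triangle\widehat\Omega|$. By Lemma~\ref{lem:Fano}, for some $\omega$ the error is at least $Js^{2d}/4\gtrsim sP$ with probability at least $3/4$. \qed

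\subsection{A hole with a random boundary layer}
From now on $g$ is the Gaussian, $K$ is fixed, and we use the notation of Section~\ref{sec:Fock}, with $T\to\infty$. Let $\mathcal H$ be the space of polynomials of degree at most $10T$, and let $\Pi$ be the orthogonal projection onto it. We split $\mathcal H=\mathcal H_1\oplus\mathcal H_2$ into the degrees at most $N$ and the remaining ones.

\begin{prop}\label{prop:layer}
For large $T$ there is a random function $w$, with $\chi_{\{t<T\}}\leq w\leq\chi_{\{t\leq T+1\}}$, such that
\[
\E\big\{\Law_{\Pi H_w\Pi}(E)\big\}\leq o(1)+e^{(1+o(1))K\mathcal E(T)}\,\Law_0(E),
\]
uniformly over all events $E$.
\end{prop}
\begin{proof}
\emph{Step 1: construction.} For $k=1,\dots,K$ there is a unit vector $v_k\in\mathcal P_{N+k}$ with
\begin{equation}\label{eq:vk}
\int_{\mathbb S}\log|\widetilde v_k|^2\ud\zeta\geq-1 .
\end{equation}
To see this, let $F$ be an isotropic complex Gaussian vector in $\mathcal P_{N+k}$ with $\E\|F\|^2=1$. Then $\widetilde F(\zeta)\sim\mathcal{CN}(0,1)$ for every $\zeta$, so $\E\log|\widetilde F(\zeta)|^2=-0.577\ldots$, while $\E\log\|F\|^2\leq0$. Hence some realization of $F/\|F\|$ satisfies \eqref{eq:vk}.

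Let $p_0,p_1,\dots$ be the orthonormal Legendre polynomials on $[0,1]$, and put
\[
\kappa(t):=\chi_{[T,T+1]}(t)\sum_{j<K}p_j(-T)\,p_j(t-T).
\]
Integration against $\kappa$ evaluates polynomials of degree less than $K$ at $t=0$. Thus
\begin{equation}\label{eq:kappa}
\int\kappa(t)\ud t=1,\qquad\int\kappa(t)t^j\ud t=0\quad(1\leq j<K),\qquad\|\kappa\|_\infty\lesssim T^{K-1}.
\end{equation}
Let $\beta_{k,n}=\sqrt{q_{N+k}\,q_n}$. For $a\in\mathcal H_1^K$, with homogeneous components $a_{k,n}\in\mathcal P_n$, define
\[
\psi_a(z):=2\operatorname{Re}\sum_{k=1}^K\sum_{n=0}^N\kappa(t)\,\frac{\beta_{k,n}(T)}{\beta_{k,n}(t)}\;\overline{\widetilde v_k(\zeta)}\;\widetilde a_{k,n}(\zeta).
\]
The quotient is at most $e$ on $[T,T+1]$. The sup-norm bounds in Section~\ref{sec:Fock} and \eqref{eq:kappa} therefore give $\|\psi_a\|_\infty\leq\frac12T^{C_4}\|a\|$, with $C_4=C_4(d,K)$.

Let $m_0$ equal $0$ for $t<T$, $1/2$ for $T\leq t\leq T+1$, and $1$ for $t>T+1$. We draw $a$ uniformly from the ball of radius $T^{-C_4}$ in $\mathcal H_1^K$, independently of the noise, and set
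\[
m_a:=m_0+\psi_a,\qquad w:=1-m_a .
\]
Then $w$ has the required bounds. The operator $I-\Pi H_w\Pi$ acts as $\Pi H_{m_a}$ on $\mathcal H$ and as the identity on $\mathcal H^\perp$. The noise components in $\mathcal H^\perp$ are independent of everything else and have the same law under both measures. So it remains to study the density of
\[
\Phi(a,x):=(\Pi H_{m_a}x_k)_{k\leq K},\qquad x=(\Pi\No_k)_{k\leq K}.
\]

\emph{Step 2: the Jacobian at one point.} Write $x=(x',x'')\in\mathcal H_1^K\times\mathcal H_2^K$, and let $\nu\asymp T^d$ be the real dimension of $\mathcal H^K$. For fixed $x'$, the map $(a,x'')\mapsto\Phi(a,x)$ is a polynomial map of degree at most two from $\R^\nu$ to $\R^\nu$. Its Jacobian determinant $\mathcal J(a,x)$ is a real polynomial of degree at most $\nu$ in $(a,x)$.

We evaluate it at $a=0$ and $x=v:=(v_k)_k\in\mathcal H_2^K$. Since $m_0$ is radial, $H_{m_0}$ preserves $\mathcal H_2$, and its eigenvalues there are at least $1/3$ by \eqref{eq:mu}. The derivative is therefore block triangular, and
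\[
|\mathcal J(0,v)|\geq3^{-\nu}\,|{\det}_{\R}\Lambda|,\qquad\Lambda a:=(\Pi_1H_{\psi_a}v_k)_{k\leq K},
\]
where $\Pi_1$ is the projection onto $\mathcal H_1$.

Let $F\in\mathcal P_{n'}$ with $n'\leq N$, and compute $\langle H_{\psi_a}v_{k'},F\rangle$ by \eqref{eq:polar}. The component $a_{k,n}$ contributes two terms, with spherical factors
\[
\widetilde v_k\,\overline{\widetilde a_{k,n}}\,\widetilde v_{k'}\,\overline{\widetilde F}\qquad\text{and}\qquad\overline{\widetilde v_k}\,\widetilde a_{k,n}\,\widetilde v_{k'}\,\overline{\widetilde F}.
\]
Under $\zeta\mapsto e^{i\theta}\zeta$, the first has degree $2N+k+k'-n-n'>0$, so its integral vanishes. The integral of the second vanishes unless $n'-n=k'-k$. In that case $\beta_{k',n'}(t)/\beta_{k,n}(t)$ is a constant multiple of $t^{k'-k}$. By \eqref{eq:kappa}, the radial integral is zero if $k'>k$, and equals $\beta_{k,n}(T)$ if $k'=k$.

Hence $\Lambda$ is complex linear and block triangular. Its diagonal blocks are $\beta_{k,n}(T)\mathsf T_{k,n}$, where $\mathsf T_{k,n}$ is the operator on $\mathcal P_n$ with quadratic form $\int_{\mathbb S}|\widetilde v_k|^2|\widetilde F|^2\ud\zeta$. If $(F_j)$ is an orthonormal eigenbasis of $\mathsf T_{k,n}$, then Jensen's inequality and \eqref{eq:vk} give
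\[
\log\det\mathsf T_{k,n}=\sum_j\log\int_{\mathbb S}|\widetilde v_k|^2|\widetilde F_j|^2\ud\zeta\geq\sum_j\int_{\mathbb S}|\widetilde F_j|^2\log|\widetilde v_k|^2\ud\zeta\geq-d_n .
\]
The real determinant of $\Lambda$ is the squared modulus of the complex one, and $q_{N+k}(T)\gtrsim T^{-1/2}$. By \eqref{eq:energy},
\begin{equation}\label{eq:Jac}
|\mathcal J(0,v)|\geq3^{-\nu}\prod_{k=1}^K\prod_{n=0}^N\big(e^{-2}q_{N+k}(T)\,q_n(T)\big)^{d_n}\geq e^{-(1+o(1))K\mathcal E(T)} .
\end{equation}

\emph{Step 3: the density.} The density of $x$ is radially decreasing, so its law is a mixture of uniform laws on centered balls. Given the radius, $(a,x)$ is uniform on a convex body of dimension at most $2\nu$. This body contains $(0,v)$ unless the radius is less than $\sqrt K$, which has probability at most $\P(\|x\|<\sqrt K)=o(1)$. When it contains $(0,v)$, inequality \eqref{eq:Remez} shows that $|\mathcal J|\leq(8\nu^2)^{-\nu}|\mathcal J(0,v)|$ on a fraction at most $1/\nu$ of it. Since $\|x\|^2$ concentrates around $\nu/2$, the event
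\[
\mathcal A:=\big\{|\mathcal J(a,x)|\geq(8\nu^2)^{-\nu}|\mathcal J(0,v)|,\ \ \|x\|^2\leq\nu\big\}
\]
has probability $1-o(1)$.

Given $x'$, the density of $(a,x'')$ is at most $e^{\mathcal O(\nu\log T)}$. Apply the area formula and B\'ezout's bound for each $x'$, and then average over $x'$. It follows that the measure $\P(\mathcal A\cap\{\Phi\in\cdot\,\})$ has a Lebesgue density bounded by
\[
\frac{2^\nu\,(8\nu^2)^\nu\,e^{\mathcal O(\nu\log T)}}{|\mathcal J(0,v)|}.
\]
Since $0\leq m_a\leq1$, this measure is supported in the ball of radius $\sqrt\nu$, where the standard Gaussian density is at least $\pi^{-\nu/2}e^{-\nu}$. As $\nu\log T=o(\mathcal E(T))$, \eqref{eq:Jac} bounds its density with respect to the Gaussian measure by $e^{(1+o(1))K\mathcal E(T)}$. Taking the product with the law of the components in $\mathcal H^\perp$, and adding $\P(\mathcal A^c)=o(1)$, finishes the proof.
\end{proof}

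We next replace $w$ by the indicator function of a set.

\begin{lemma}\label{lem:binary}
Let $r=\sqrt{T/\pi}$ and $\chi_{\{t<T\}}\leq w\leq\chi_{\{t\leq T+1\}}$. For large $T$ there is an open set $D_w$ such that, uniformly in $w$,
\[
B_{r-1}(0)\subseteq D_w\subseteq B_{r+1}(0),\quad|\partial D_w|\leq e^{6T},\quad\|\Law_{H_{D_w}}-\Law_{\Pi H_w\Pi}\|_{\mathrm{TV}}=o(1).
\]
\end{lemma}
\begin{proof}
Let $h=e^{-5T}$. In each cube $hj+[0,h)^{2d}$ on which $w$ has mean $\theta>0$, take the box $hj+[0,\theta h]\times[0,h]^{2d-1}$. Let $D_w$ be the interior of the union of these boxes. There are $\mathcal O(T^dh^{-2d})$ of them, so $|\partial D_w|\lesssim T^d/h$, and the inclusions are clear.

The projection onto $\pi(z)g$ is a Lipschitz function of $z$ in the Hilbert--Schmidt norm, and $w-\chi_{D_w}$ has mean zero on each cube. Hence $\|H_w-H_{D_w}\|_{\HS}\lesssim hT^d$. Next, $H_w^2\leq H_w$, so \eqref{eq:Poisson} and the Chernoff bound for the Poisson distribution give
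\begin{align*}
\|H_w(I-\Pi)\|_{\HS}^2&\leq\tr\big((I-\Pi)H_w\big)\leq\int_{\{t\leq T+1\}}\sum_{n>10T}\frac{e^{-t}t^n}{n!}\ud z\\
&\lesssim T^de^{(e-1)T-10T}\lesssim e^{-8T}.
\end{align*}
Thus $\|H_{D_w}-\Pi H_w\Pi\|_{\HS}\lesssim e^{-4T}$. Both operators have norm at most $\|H_{B_{r+1}(0)}\|\leq1-e^{-2T}$, and we conclude by \eqref{eq:TV}.
\end{proof}

\subsection{Proof of Theorem~\ref{th:sharp}}
We take $T=(1\pm\varepsilon)\pi r_V^2$ and $r=\sqrt{T/\pi}$. Then
\begin{equation}\label{eq:T}
K\mathcal E(T)=(1\pm\varepsilon)^{d+1}\log V,\qquad T=o(\log V).
\end{equation}

\emph{Recovery above the threshold.} Take the plus sign, and write $\mu_n=\mu_n(T)$. For $z\in\Z^{2d}$ let
\[
U(z):=\frac1K\sum_{k=1}^K\sum_{|\alpha|\leq N}\frac{|\langle Y_k,\pi(z)h_\alpha\rangle|^2}{\mu_{|\alpha|}} .
\]
Let $\widehat\Omega$ be the union of the cubes $z+[0,1)^{2d}$ for which $U(z)>T^{2d+3}\widehat\sigma^2$, where $\widehat\sigma$ is given by \eqref{eq:rho} with $\varphi=g$. For large $V$ we have $r+\sqrt{2d}\leq(1+\varepsilon)r_V$. So it suffices to classify correctly those $z$ for which $B_r(z)$ lies in $\Omega$ or in $\Omega^c$.

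Let $U_0$ be the same statistic for exact data. Since $\mu_n\geq e^{-T}$, we have $|\sqrt U-\sqrt{U_0}|\leq e^{T/2}V^{-A}\leq1$. By Lemma~\ref{lem:sigma}, $\widehat\sigma\asymp1$ with probability $1-o(1)$. On this event, a cube is selected if $U_0(z)>T^{2d+4}$, and is not selected if $U_0(z)<T^{2d+2}$.

Suppose that $B_r(z)\subseteq\Omega$. By \eqref{eq:mu}, every unit vector $f$ in the span of $\{\pi(z)h_\alpha:|\alpha|\leq N\}$ satisfies
\[
\|H_\Omega f\|_2\geq\langle H_\Omega f,f\rangle\geq\langle H_{B_r(z)}f,f\rangle\geq1/3 .
\]
So the coefficients in $U_0(z)$ have covariance at least $I/9$. If $U_0(z)\leq T^{2d+4}$, each of them lies in a disk of squared radius $KT^{2d+4}\mu_{|\alpha|}$. Bounding their joint density, and using \eqref{eq:energy} and \eqref{eq:T}, we get
\[
\P\big(U_0(z)\leq T^{2d+4}\big)\leq\prod_{|\alpha|\leq N}\big(9KT^{2d+4}\mu_{|\alpha|}\big)^K=V^{-(1+\varepsilon)^{d+1}+o(1)} .
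\]
There are at most $V$ such points $z$, so their total failure probability tends to zero.

Suppose that $B_r(z)\subseteq\Omega^c$. Then $H_\Omega^2\leq H_\Omega\leq I-H_{B_r(z)}$, so $\|H_\Omega\pi(z)h_\alpha\|_2^2\leq\mu_{|\alpha|}$ and $a_z:=\E U_0(z)\lesssim T^d$. By \eqref{eq:Poisson}, $\sum_{|\alpha|\leq N}|V_gh_\alpha(z')|^2\leq2^Ne^{-\pi|z'|^2/2}$, and therefore
\[
\sum_za_z\leq(2e)^T\int_\Omega\sum_{z\in\Z^{2d}}e^{-\pi|z'-z|^2/2}\ud z'\lesssim(2e)^TV .
\]
By \eqref{eq:tail}, the sum of $\P(U_0(z)\geq T^{2d+2})$ over these points is $\mathcal O\big((2e)^TVe^{-cT^{d+2}}\big)$ for some $c>0$. It tends to zero because $\log V\lesssim T^{d+1}$. All estimates are uniform over $\mathcal M(V)$ and over the data, which proves the first limit.

\emph{Failure below the threshold.} Take the minus sign. Let $z_1,\dots,z_n$ be the points of $4r\Z^{2d}$ in $\frac14\Omega_0$, so that $n=V^{1-o(1)}$. With $w$ from Proposition~\ref{prop:layer} and $D_w$ from Lemma~\ref{lem:binary}, consider the masks
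\[
\Omega_{j,w}:=\Omega_0\setminus(z_j+D_w).
\]
By \eqref{eq:holes} and \eqref{eq:T}, they belong to $\mathcal M(V)$ for large $V$. Every $z_i$ is at distance at least $r-1\geq(1-\varepsilon)r_V$ from $\partial\Omega_{j,w}$. So a successful estimate of $\Omega_{j,w}$ omits $z_j$ and contains all the other $z_i$.

Fix an estimator. Let $E_j$ be the set of all $Z=(Z_k)_k$ for which its value at $(H_{\Omega_0}Z_k)_k$ has this last property. The events $E_j$ are disjoint, so $\Law_0(E_j)\leq1/n$ for some $j$. The map $\pi(z_j)$ preserves $\Law_0$ and carries $\Law_{H_{D_w}}$ to $\Law_{H_{z_j+D_w}}$. Use the data of Lemma~\ref{lem:reduce} for $\Omega_{j,w}$. By Lemma~\ref{lem:binary}, Proposition~\ref{prop:layer} and \eqref{eq:T}, the probability of success, averaged over $w$, is at most
\[
o(1)+\E\big\{\Law_{H_{z_j+D_w}}(E_j)\big\}\leq o(1)+\frac{V^{(1-\varepsilon)^{d+1}+o(1)}}n=o(1).
\]
The same bound holds for some fixed $w$, and it does not depend on the estimator. This proves the second limit. \qed

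\begin{thebibliography}{99}

\bibitem{AGR} L.~D. Abreu, K.~Gr\"ochenig, and J.~L. Romero. On accumulated spectrograms. \emph{Trans. Amer. Math. Soc.}, 368, 2016. arXiv:1404.7713.

\bibitem{APR} L.~D. Abreu, J.~Pereira, and J.~L. Romero. Sharp rates of convergence for accumulated spectrograms. \emph{Inverse Problems}, 33, 2017. arXiv:1704.02266.

\bibitem{AR} K.~Adhikari and N.~K. Reddy. Hole probabilities for finite and infinite Ginibre ensembles. arXiv:1604.08363, 2016.

\bibitem{ASS} G.~S. Alberti, S.~Sanna, and M.~Santacesaria. Inverse problems with a single random experiment. arXiv:2612.13517, 2026.

\bibitem{BLM} S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{BG} Yu.~A. Brudnyi and M.~I. Ganzburg. On an extremal problem for polynomials in $n$ variables. \emph{Math. USSR-Izv.}, 7, 1973.

\bibitem{CT} T.~M. Cover and J.~A. Thomas. \emph{Elements of Information Theory}. Wiley, second edition, 2006.

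\bibitem{Dau} I.~Daubechies. Time-frequency localization operators: a geometric phase space approach. \emph{IEEE Trans. Inform. Theory}, 34, 1988.

\bibitem{GLS} S.~Ghosh, M.~Lin, and D.~Sun. Signal analysis via the stochastic geometry of spectrogram level sets. arXiv:2105.02471, 2021.

\bibitem{Gro} K.~Gr\"ochenig. \emph{Foundations of Time-Frequency Analysis}. Birkh\"auser, 2001.

\bibitem{Hal} S.~Halvdansson. Five ways to recover the symbol of a non-binary localization operator. arXiv:2301.11618, 2023.

\bibitem{Jam} P.~Jaming. Nazarov's uncertainty principles in higher dimension. \emph{J. Approx. Theory}, 149, 2007. arXiv:math/0612367.

\bibitem{KT} A.~P. Korostelev and A.~B. Tsybakov. \emph{Minimax Theory of Image Reconstruction}. Springer, 1993.

\bibitem{Nis} A.~Nishry. The hole probability for Gaussian entire functions. arXiv:0909.1270, 2009.

\bibitem{RS} J.~L. Romero and M.~Speckbacher. Estimation of binary time-frequency masks from ambient noise. arXiv:2205.10205, 2022.

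\bibitem{ST} M.~Sodin and B.~Tsirelson. Random complex zeroes, III. Decay of the hole probability. \emph{Israel J. Math.}, 147, 2005.

\bibitem{Wal} G.~Walther. Optimal and fast detection of spatial clusters with scan statistics. \emph{Ann. Statist.}, 38, 2010. arXiv:1002.4770.

\bibitem{WB} D.~Wang and G.~J. Brown, editors. \emph{Computational Auditory Scene Analysis: Principles, Algorithms, and Applications}. Wiley--IEEE Press, 2006.

\bibitem{Zre} S.~Zrebiec. The zeros of Gaussian random holomorphic functions on $\C^n$, and hole probability. arXiv:math/0603696, 2006.

\end{thebibliography}
\end{document}
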